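\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage{enumerate}
\usepackage{indentfirst}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\newcommand{\Elim}{\mathrm{Elim}}
\allowdisplaybreaks[4]

\begin{document}
\title{On symmetric pivoting with a polynomial growth factor bound for the $LTL^T$ factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that every real symmetric matrix $A$ of order $n$ has a factorization $PAP^T=LTL^T$ with $|l_{ij}|\leqslant n^c$ and $|t_{ij}|\leqslant n^c\max_{r,s}|a_{rs}|$. Here $P$ is a permutation matrix, $L$ is unit lower triangular, $T$ is tridiagonal and $c$ is an absolute constant. The matrix $T$ can even be taken block diagonal with blocks of order $1$ and $2$. A randomized pivoting strategy finds this factorization in expected polynomial time, in exact arithmetic with exact singular value decompositions. It follows that, for nonsingular $A$, Aasen's recurrence has polynomial growth for a suitable ordering and a suitable first column of $L$. The usual normalizations $|l_{ij}|\leqslant 1$ and $Le_1=e_1$ are not retained, and our constant $c$ is very large.
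\end{abstract}

\section{Introduction}

Dense symmetric indefinite linear systems are usually solved through a factorization
$$PAP^T=LTL^T,$$
in which $P$ is a permutation matrix, $L$ is unit lower triangular and $T$ is symmetric tridiagonal. Aasen's algorithm \cite{aasen} fixes $Le_1=e_1$ and chooses $P$ by partial pivoting. The diagonal pivoting methods \cite{bk,bp} make $T$ block diagonal with blocks of order $1$ and $2$. In both cases the rounding error bounds depend on the size of $L$ and on the growth factor $\max|t_{ij}|/\max|a_{ij}|$; see \cite[Chapter 11]{higham}.

Higham \cite{higham} bounded the growth factor of Aasen's algorithm by $4^{n-2}$. Feng and Lu \cite{fenglu} lowered this to $2^{n-1}$ and showed that equality fails from $n=6$ on. The Bunch--Kaufman strategy can produce exponential growth \cite{dt}. The Bunch--Parlett strategy has a bound of the form $n^{O(\log n)}$ \cite{bunch}, and Feng, Xiao and Gu \cite{fxg} obtained a comparable bound for a cheaper randomized strategy. The Bunch--Parlett bound cannot be made polynomial: on $\left(\begin{smallmatrix}0&B\\B^T&0\end{smallmatrix}\right)$ the strategy performs complete pivoting on $B$, whose worst-case growth is quasi-polynomial by a theorem of Shah and Urschel \cite{su}.

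These results concern particular strategies, and they leave open whether \emph{any} symmetric permutation keeps $L$ and $T$ polynomially bounded. The closest result known to us is also in \cite{su}: every nonsingular matrix has a row permutation with polynomial growth in the $LU$ factorization. A row permutation destroys symmetry, however, and in the symmetric problem each choice of a row dictates the choice of a column.

In this paper we show that a good symmetric permutation always exists, and that a randomized strategy finds one in expected polynomial time in exact arithmetic (Theorem \ref{th:main}). The entries of $L$ are bounded by a polynomial in $n$ rather than by $1$, and the first column of $L$ is not prescribed. For nonsingular $A$, Corollary \ref{cor:aasen} transfers the bound to Aasen's recurrence started from a suitable column.

As in the arguments of Wilkinson \cite{wilkinson} and Foster \cite{foster}, we compare upper and lower bounds on products of pivots. Those arguments lose a power of the dimension at each of $\log n$ scales, whereas we lose only a constant. To achieve this we select pivots at random, in such a way that the probability of eliminating a set $U$ is at most $|\det A_U|$ times a fixed factor per index. Small pivots are then possible only when there are many different sets to choose from. The main difficulty is to keep this property when the selection is repeatedly interrupted in order to remove a few large singular values.

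Several tools are borrowed. Comparing the law of an adaptively sampled set with a determinant goes back to Deshpande and Vempala \cite{dv}. We also use determinantal sampling \cite{hkpv}, greedy deletion of rows \cite{ab} and rectangular submatrices of maximal volume \cite{mo}. Lemma \ref{le:weights} is a barrier argument in the spirit of \cite{bss}, and the description of a large set by a small subset in Lemma \ref{le:model} is modelled on \cite{kw}.

Section \ref{sec:minors} collects bounds on principal submatrices, and Section \ref{sec:strategy} defines the pivoting strategy. The probability bound is proved in Section \ref{sec:prob} and the growth factor bound in Section \ref{sec:growth}. Section \ref{sec:conclusion} concludes.

Throughout, $n\geqslant2$ and $\|A\|_{\max}=\max|a_{ij}|=1$. We write $C_{I,J}$ for a submatrix, $C_U=C_{U,U}$, and $C/U$ for the Schur complement of $C_U$. The empty determinant is $1$. The singular values are $\|C\|=\sigma_1(C)\geqslant\sigma_2(C)\geqslant\cdots$, continued by zeros. Logarithms are natural, and $\log^+x=\max\{0,\log x\}$. Constants in $O(\cdot)$ are absolute; in particular, they do not depend on the constants $\kappa$ and $q$ chosen later.

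\section{Bounds on principal submatrices}\label{sec:minors}

We use three standard facts about a symmetric matrix $C$.
\begin{enumerate}[(F1)]
\item If $C_U$ is nonsingular and $V\cap U=\emptyset$, then $\det C_{U\cup V}=\det C_U\,\det(C/U)_V$. If $C$ is also nonsingular, then $(C/U)^{-1}$ is the principal submatrix of $C^{-1}$ on the complement of $U$.
\item The matrix $C/U$, padded with zeros, differs from $C$ by a matrix of rank $|U|$. Hence, for $t>0$, the numbers of singular values $\geqslant t$ of $C$ and $C/U$ differ by at most $|U|$.
\item Deleting one row and the same column, or adding a symmetric matrix of rank one, changes the number of eigenvalues in an interval by at most $1$.
\end{enumerate}

\begin{lemma}\label{le:sums}
\begin{enumerate}[(a)]
\item If $C$ is symmetric and $\tau>0$, then
$$\sum_U|\det C_U|\,\tau^{-|U|}\leqslant\prod_j\bigl(1+\sigma_j(C)/\tau\bigr).$$
\item Let $(V_1,\dots,V_p)$, $p\geqslant0$, range over all finite sequences of nonempty subsets of a set with at most $N$ elements. Then
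$$\sum_{(V_1,\dots,V_p)}\ \prod_{a=1}^p\Bigl(\frac{|V_a|}{9N}\Bigr)^{|V_a|}\leqslant2.$$
\end{enumerate}
\end{lemma}
\begin{proof}
Let $B=(C^2)^{1/2}$. From $-B_U\preceq C_U\preceq B_U$ we get $|\det C_U|\leqslant\det B_U$. Moreover, $\sum_U\tau^{-|U|}\det B_U=\det(I+B/\tau)$, which proves (a). For (b), we have $\binom Nk(k/9N)^k\leqslant3^{-k}$, so the sequences of length $p$ contribute at most $2^{-p}$.
\end{proof}

The next lemma compresses $m$ large singular values onto $O(m)$ indices. Put $\gamma=81\cdot12^{16}$.

\begin{lemma}\label{le:sample}
Let $C$ be symmetric of order at most $n$, let $4\mid m$, and let $\sigma_m(C)\geqslant\tau>0$. One can sample a vector $d$ with at most $2m$ nonzero entries such that, always, $0\leqslant d_j\leqslant8\gamma n/\tau$ and
$$\sigma_{m/4}\bigl(\diag(d)^{1/2}\,C\,\diag(d)^{1/2}\bigr)\geqslant12^{16},$$
and such that, for every index set $J$,
\begin{equation}\label{eq:moments}
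\mathbb E\prod_{j\in J}d_j\leqslant4\,(2\gamma/\tau)^{|J|}.
\end{equation}
\end{lemma}
\begin{proof}
Let $B$ have at most $n$ rows and $\sigma_r(B)\geqslant t>0$, with $r$ even. Let the columns of $V$ be its $r$ leading left singular vectors, and let $\pi_j$ be the squared norm of row $j$ of $V$. Choose an $r$-set $X$ of rows with probability equal to the squared determinant of these rows. This is a determinantal process \cite{hkpv}, so
$$\Pr(J\subseteq X)=\det(VV^T)_J\leqslant\prod_{j\in J}\pi_j.$$

Let $\widetilde V$ consist of the chosen rows, scaled to unit length. Then $\Pr(X)=(\det\widetilde V)^2\prod_{j\in X}\pi_j$, while $\sum_{|X|=r}\prod_{j\in X}\pi_j\leqslant r^r/r!\leqslant3^r$. Hence $(\det\widetilde V)^2<3^{-r}/4$ with probability at most $1/4$. Also, $X$ contains an index with $\pi_j<1/(4n)$ with probability at most $1/4$. Resample until neither event occurs. Put $w_j=1/\pi_j$ on $X$ and $w_j=0$ elsewhere. Then $w_j\leqslant4n$ and $\mathbb E\prod_{j\in J}w_j\leqslant2$ for every $J$.

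Since $\|\widetilde V\|_F^2=r$, the product of the $r/2$ largest squared singular values of $\widetilde V$ is at most $2^{r/2}$. Thus $\sigma_{r/2}(\widetilde V)^r\geqslant3^{-r}2^{-r/2}/4\geqslant9^{-r}$. As $BB^T\succeq t^2VV^T$, we obtain $\sigma_{r/2}(\diag(w)^{1/2}B)\geqslant t/9$.

Apply this to $B=C$ with $r=m$ to get $w$. Given $w$, apply it to $B=C\diag(w)^{1/2}$ with $r=m/2$ to get $w'$. Then
$$\sigma_{m/4}\bigl(\diag(w')^{1/2}\,C\,\diag(w)^{1/2}\bigr)\geqslant\tau/81.$$
Replacing both $w$ and $w'$ by $w+w'$ cannot decrease a singular value. So $d=\gamma(w+w')/\tau$ has the stated properties, and \eqref{eq:moments} follows by expanding the product.
\end{proof}

For symmetric $D$, let $\nu_D(t)$ be the number of its eigenvalues in $(-t,t)$. Define
$$h_k(D)=\int_0^1\min\{\nu_D(t),k\}\,\frac{dt}t,\qquad b_k(D)=\int_0^1\max\{\nu_D(t)-k,0\}\,\frac{dt}t.$$
Thus $b_0(D)$ is the sum of $\log^+(1/|\lambda|)$ over the eigenvalues $\lambda$ of $D$, $h_k(D)$ is the sum of the $k$ largest of these terms, and $b_k(D)$ is the sum of the others. Note that $h_{rk}\leqslant rh_k$ for every integer $r\geqslant1$.

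\begin{lemma}\label{le:delete}
Let $D$ be symmetric of order at most $N$, let $1\leqslant k\leqslant N$, and let $b_k(D)<\infty$. By deleting at most $2k$ indices one can compute a principal submatrix $D^+$ with
\begin{equation}\label{eq:delete}
|\det D^+|\geqslant(11N/k)^{-k}\exp(-b_k(D))\prod_j\max\{1,\sigma_j(D)\}.
\end{equation}
In particular, $b_0(D^+)\leqslant b_k(D)+k\log(11N/k)$.
\end{lemma}
\begin{proof}
Let $D$ have order $p$, and put $k'=\min\{k,\nu_D(1)\}$ and $r=p-k'$. Then
$$\Pi:=\prod_{j\leqslant r}\sigma_j(D)=\exp(-b_k(D))\prod_j\max\{1,\sigma_j(D)\}.$$
By the Cauchy--Binet formula, an $s\times r$ matrix $B$ with $s>r$ has a row whose deletion keeps at least the fraction $(s-r)/s$ of $\det B^TB$. Repeated deletion therefore gives $r$ rows with squared determinant at least $\det(B^TB)/\binom sr$.

Applied to the $r$ leading singular vectors of $D$, this gives a set $I$ of $r$ rows of $D$ whose Gram determinant is at least $\Pi^2/\binom pr$. Applied to the transpose of these rows, it gives a set $J$ with $|\det D_{I,J}|\geqslant\Pi/\binom pr$.

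Let $W$ be the complement of $I\cap J$, so that $|W|\leqslant2k'$, and let $E_W$ be the coordinate projection onto $W$. For nonsingular $D$,
$$|\det(D+\mathrm iE_W)|=|\det D|\prod_j\bigl(1+\sigma_j((D^{-1})_W)^2\bigr)^{1/2}\geqslant|\det D|\,|\det(D^{-1})_{J^c,I^c}|=|\det D_{I,J}|.$$
By continuity, the inequality between the outer terms holds for singular $D$ too.

For $j\in W$, the determinant on the left is the sum of two terms. One is the determinant with the shift $\mathrm i$ at position $j$ removed. The other is $\mathrm i$ times the determinant with index $j$ deleted. Keep the term of larger modulus, and repeat for each $j\in W$. We arrive at $D^+$ with $|\det D^+|\geqslant\Pi/\bigl(4^{k'}\binom p{k'}\bigr)$, which implies \eqref{eq:delete}. The last assertion follows because $\sigma_j(D^+)\leqslant\sigma_j(D)$.
\end{proof}

\begin{lemma}\label{le:span}
If finitely many vectors $v_j$ span a space of dimension $r$, then there is a set $Z$ of at most $2r$ indices such that every $v_j$ equals $\sum_{s\in Z}\alpha_{js}v_s$ with $\sum_s\alpha_{js}^2\leqslant1$.
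\end{lemma}
\begin{proof}
We may assume that $r\geqslant1$, that the space is $\mathbb R^r$, and that there are more than $2r$ vectors. Choose $Z$ of size $2r$ to maximize $\det\sum_{s\in Z}v_sv_s^T$. For $j\notin Z$, put $B=\sum_{s\in Z\cup\{j\}}v_sv_s^T$ and $\pi_s=v_s^TB^{-1}v_s$. These $2r+1$ numbers sum to $r$, and removing $v_s$ multiplies $\det B$ by $1-\pi_s$. By maximality, $\pi_j$ is the smallest of them, so $\pi_j<1/2$. The shortest coefficient vector for $v_j$ has squared norm $\pi_j/(1-\pi_j)<1$.
\end{proof}

Finally, for a matrix $0\prec M\preceq I$ and an index set $W$, define
$$\Gamma(M,W)=\min_\omega\Bigl\{-\log\det\bigl(M_W-\diag(\omega)\bigr)+2\sum_{j\in W}\bigl(1-\sqrt{\omega_j}\bigr)\Bigr\},$$
where $\omega\geqslant0$ and $\diag(\omega)\prec M_W$. Thus $\Gamma(M,\emptyset)=0$.

\begin{lemma}\label{le:weights}
The minimizer $\omega=\omega(M,W)$ is unique. For $j\in W$ it satisfies $0<\omega_j<1$ and
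\begin{equation}\label{eq:weights}
\log(1/\omega_j)\leqslant2\bigl(\Gamma(M,W)-\Gamma(M,W\setminus\{j\})\bigr).
\end{equation}
Moreover, $\Gamma(M,W)\leqslant2|W|-\log\det M$, and $\Gamma(M,W)$ does not decrease when $W$ is enlarged or when $M$ is decreased in the semidefinite order.
\end{lemma}
\begin{proof}
The objective is strictly convex on a bounded domain, and it tends to infinity as $M_W-\diag(\omega)$ becomes singular. So there is a unique minimizer. The square root has infinite slope at $0$, so $\omega_j>0$, and $M\preceq I$ gives $\omega_j<1$. Setting the derivative in $\omega_j$ to zero gives
$$\bigl((M_W-\diag(\omega))^{-1}\bigr)_{jj}=\omega_j^{-1/2}.$$
Deleting index $j$ therefore multiplies the determinant by $\omega_j^{-1/2}$. Using the other entries of $\omega$ as a trial vector for $W\setminus\{j\}$, we get \eqref{eq:weights}, and hence monotonicity in $W$.

Decreasing $M$ shrinks the domain and increases the objective. The upper bound follows by taking $\omega=0$, since $\det M_W\geqslant\det M$.
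\end{proof}

\section{The pivoting strategy}\label{sec:strategy}

A \emph{step} chooses a nonsingular principal submatrix $C_J$ of order $1$ or $2$ in the current matrix $C$ and replaces $C$ by $C/J$. The matrix $C_J$ becomes a diagonal block of $T$, and the multipliers $C_{J^c,J}C_J^{-1}$ become entries of $L$. We use two kinds of steps.

A \emph{complete step} is a Bunch--Parlett step. Let $\mu=\|C\|_{\max}>0$. If some diagonal entry has modulus at least $\mu/2$, it is the pivot. Otherwise the pivot is a principal submatrix of order $2$ containing an entry of modulus $\mu$. By direct calculation, the multipliers have modulus at most $2$, and
\begin{equation}\label{eq:complete}
|\det C_J|\geqslant(\mu/2)^{|J|},\qquad\|C/J\|_{\max}\leqslant3^{|J|}\mu.
\end{equation}

A \emph{random step} selects $J$ from a nonzero symmetric matrix $D$ of order at most $2m$, which will be a scaled principal submatrix of the current matrix. To \emph{draw from} a nonzero matrix $H$ of order at most $2m$ means to choose $j$ with probability proportional to $\|He_j\|^2$ among the indices with $\|He_j\|^2\geqslant\|H\|_F^2/(4m)$. These indices carry at least half of $\|H\|_F^2$, so
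\begin{equation}\label{eq:draw}
\Pr(j)\leqslant2\|He_j\|^2/\|H\|_F^2.
\end{equation}
The random step first draws $j$ from $D$. If $|D_{jj}|\geqslant\|D\|_F/(10^3m^2)$, it takes $J=\{j\}$. Otherwise, let $v$ be column $j$ of $D$ without its diagonal entry, and let $D^\circ$ be $D$ with index $j$ deleted. The step then draws $j'$ from
\begin{equation}\label{eq:second}
H'=D_{jj}D^\circ-vv^T
\end{equation}
and takes $J=\{j,j'\}$. When $D_{jj}=0$, the second draw is a randomized form of Aasen's search for a large entry in the column of the previous pivot.

\begin{lemma}\label{le:step}
If $s$ is the last index drawn in a random step, and $H$ is the matrix it is drawn from, then $|H_{ss}|\geqslant\|H\|_F/(10^3m^2)$. Also $\|D_J^{-1}\|\leqslant10^3m^2/\|D\|_F$, and if $|J|=2$ then $D_{jj'}\neq0$.
\end{lemma}
\begin{proof}
Only the case $|J|=2$ needs an argument. Here $\|v\|^2\geqslant\|D\|_F^2/(5m)$. Hence $H'/\|v\|^2=-uu^T+X$, where $u=v/\|v\|$ and $\|X\|_F\leqslant\varepsilon=1/(200m)$. The restriction on the draw gives $|u_{j'}|+\varepsilon\geqslant(1-\varepsilon)/(2\sqrt m)$, so $u_{j'}^2\geqslant1/(9m)$. Therefore
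$$|\det D_J|=|H'_{j'j'}|\geqslant\frac{\|v\|^2}{10m}\geqslant\max\Bigl\{\frac{\|H'\|_F}{11m},\ \frac{\|D\|_F^2}{50m^2}\Bigr\}.$$
It remains to note that $\|D_J^{-1}\|=\|D_J\|/|\det D_J|$.
\end{proof}

Let $q$ be a large absolute constant, to be fixed in Sections \ref{sec:prob} and \ref{sec:growth}. For $i\geqslant0$ put
$$\ell_i=4^i,\qquad m_i=512\,\ell_i,\qquad\tau_i=n^{q+1}/\ell_i^{\,q}.$$
\emph{Level} $0$ is \emph{active} for a matrix $C$ if $\|C\|_{\max}\geqslant\tau_0$. Level $i\geqslant1$ is active if $\sigma_{m_i}(C)\geqslant\tau_i$. The latter requires $m_i\leqslant n$, and hence $\tau_i>n$. In particular, no level is active for $A$.

The procedure $\Elim(i)$ is called when $i$ is the lowest active level of the current matrix $C$. The procedure $\Elim(0)$ makes one complete step. For $i\geqslant1$, write $\ell,m,\tau$ for $\ell_i,m_i,\tau_i$. Let $U$ denote the set of indices eliminated since the start of the call, including those eliminated by subcalls, so that the current matrix is $C/U$. The procedure $\Elim(i)$ is as follows.

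\begin{enumerate}
\item Sample $d$ by Lemma \ref{le:sample}. Apply Lemma \ref{le:delete}, with $k=N=2m$, to the restriction of $\diag(d)^{1/2}C\diag(d)^{1/2}$ to the support of $d$. The remaining indices form the initial \emph{pool} $R=R_0$. From now on, the \emph{pool matrix} is
$$D=\bigl(\sqrt{d_jd_{j'}}\,(C/U)_{jj'}\bigr)_{j,j'\in R}.$$
\item While $|U|<\ell$, do the following.
\begin{enumerate}[(a)]
\item If no level below $i$ is active for $C/U$, select $J$ from $D$ by a random step, eliminate $J$ from the current matrix, and remove $J$ from $R$.
\item Otherwise call $\Elim$ at the lowest active level. Let $V$ be the set it eliminates, and let $k=|V|$. Remove $V\cap R$ from $R$. Apply Lemma \ref{le:delete} to the new pool matrix, with $3k$ in place of $k$ and $N=2m$, and remove the deleted set $Y$ from $R$.
\end{enumerate}
\end{enumerate}
The indices in $Y$ only leave the pool; they are not eliminated. A subcall works on the whole current matrix and ignores the pool of its caller. All ties are broken by a fixed rule.

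The \emph{main loop} starts from $A$. If some level is active, it calls $\Elim$ at the lowest one, and otherwise it makes a complete step. It repeats this until the current matrix is empty or zero. In the second case the factorization is finished with zero blocks and zero multipliers.

For one call of $\Elim(i)$, let $V_a$ and $Y_a$, $1\leqslant a\leqslant p$, be the sets arising in the successive executions of 2(b). Put $k_a=|V_a|$ and
$$\Lambda=\sum_{a=1}^pk_a\log(m/k_a).$$
Let $D_a^-$ and $D_a^+$ be the pool matrices just before and just after the $a$th execution, and let $R_a$ be the pool just after it.

\begin{lemma}\label{le:pool}
A call of $\Elim(i)$ eliminates between $\ell_i$ and $2\ell_i$ indices. If $i\geqslant1$, then $k_a\leqslant\ell/2$ for all $a$. Before and after each pass through the loop, the pool matrix is nonsingular and has more than $m/16$ singular values that are at least $1$. Moreover, the initial pool matrix $D_0$ satisfies $b_0(D_0)=O(m)$, and
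\begin{equation}\label{eq:depth}
\sum_{a=1}^p\bigl(h_{k_a}(D_a^-)+h_{k_a}(D_a^+)\bigr)=O(m+\Lambda).
\end{equation}
\end{lemma}
\begin{proof}
The bounds on the sizes follow by induction on $i$, because $2\ell_{i-1}=\ell_i/2$.

Lemma \ref{le:delete} gives $b_0(D_0)\leqslant2m\log11$. Let $s_1\geqslant s_2\geqslant\cdots$ be the singular values of $\diag(d)^{1/2}C\diag(d)^{1/2}$. By \eqref{eq:delete} and Lemma \ref{le:sample},
$$|\det D_0|\geqslant11^{-2m}\,12^{2m}\prod_{j\leqslant m/8}s_j>\prod_{j\leqslant m/8}s_j.$$
Since $\sigma_j(D_0)\leqslant s_j$, at least $m/8$ singular values of $D_0$ are $\geqslant1$.

A random step replaces $D$ by $D/J$. By (F1), this matrix is nonsingular and $b_0$ does not increase. By (F2), the number of singular values $\geqslant1$ drops by at most $|J|$.

Now consider an execution of 2(b), and omit the subscript $a$. Let $D'$ be the pool matrix before $Y$ is removed. It arises from $D^-$ by deleting at most $k$ indices and adding a symmetric matrix of rank at most $k$. Also $|Y|\leqslant6k$. By (F3),
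$$|\nu_{D'}-\nu_{D^-}|\leqslant2k,\qquad|\nu_{D^+}-\nu_{D^-}|\leqslant8k.$$
Thus $b_{3k}(D')\leqslant b_k(D^-)<\infty$. Lemma \ref{le:delete} therefore applies, $D^+$ is nonsingular, and
\begin{equation}\label{eq:amortize}
b_0(D^+)\leqslant b_0(D^-)-h_k(D^-)+O\bigl(k\log(m/k)\bigr).
\end{equation}
The order of the pool matrix drops by at most $7k$, so the number of its singular values $\geqslant1$ drops by at most $15k$. During the whole call this number is therefore at least $m/8-30\ell>m/16$.

Summing \eqref{eq:amortize} gives $\sum_ah_{k_a}(D_a^-)=O(m+\Lambda)$. Finally, $b_k(D^+)\geqslant b_{9k}(D^-)$. Subtracting this from \eqref{eq:amortize} gives
$$h_k(D^+)\leqslant h_{9k}(D^-)+O\bigl(k\log(m/k)\bigr)\leqslant9h_k(D^-)+O\bigl(k\log(m/k)\bigr),$$
and \eqref{eq:depth} follows.
\end{proof}

\section{Upper bounds on the probability of a pivot set}\label{sec:prob}

Fix a call of $\Elim(i)$ with $i\geqslant1$, its input $C$ and its vector $d$. A \emph{history} of the call is the chronological list of its own draws and of the sets $V_a$. The subcalls divide the draws into \emph{segments} $0,1,\dots,p$, of lengths $t_0,\dots,t_p\geqslant0$.

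We shall compare histories that eliminate the same indices in different orders. For this we need to describe their pool matrices by common matrices of moderate size, which do not depend on the order of the draws.

\begin{lemma}\label{le:model}
One can attach to each history sets $Z_a\subseteq R_0$ with $|Z_a|\leqslant14k_a$, and symmetric matrices $G_a,K_a$ indexed by $R_0$, so that the following hold.
\begin{enumerate}[(a)]
\item $G_a$ and $K_a$ depend only on $C$, $d$ and $(V_b,Y_b,Z_b)_{b\leqslant a}$.
\item Throughout segment $a$, the pool matrix satisfies $D^{-1}=(G_a)_R$.
\item $I\preceq K_0\preceq\cdots\preceq K_p$ and $G_a^2\preceq K_a$.
\item $\log\det K_p=O(m+\Lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Throughout segment $a$, the set $U\cup R$ equals
$$S_a=\Bigl(R_0\setminus\bigcup_{b\leqslant a}Y_b\Bigr)\cup\bigcup_{b\leqslant a}V_b.$$
The matrix $C_{S_a}$ is nonsingular by (F1). Let $X_a$ be its inverse, padded with zeros, and put
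$$F_a=\bigl((X_a)_{jj'}/\sqrt{d_jd_{j'}}\bigr)_{j,j'\in R_0}.$$
By (F1), $D^{-1}=(F_a)_R$ in segment $a$. In the identity
$$X_a-X_{a-1}=X_a(I-CX_{a-1})-(I-X_aC)X_{a-1},$$
the two terms on the right have ranks at most $|S_a\setminus S_{a-1}|\leqslant k_a$ and $|S_{a-1}\setminus S_a|\leqslant6k_a$. So $\Delta_a=F_a-F_{a-1}$ has rank at most $7k_a$.

The entries of $\Delta_a$ outside the pool may be very large, and we now replace them. Apply Lemma \ref{le:span} to the rows of $\Delta_a$ indexed by $R_a$, and let $Z_a\subseteq R_a$ be the resulting set. For each $j\in R_0$, consider the shortest vector of coefficients that expresses row $j$ of $\Delta_a$ through the rows in $Z_a$. Let it be row $j$ of a matrix $B_a$ if it exists and has norm at most $1$, and let that row be zero otherwise. Put
$$\widehat\Delta_a=B_a(\Delta_a)_{Z_a}B_a^T.$$
Since $\Delta_a$ is symmetric, $\widehat\Delta_a$ agrees with $\Delta_a$ on $R_a\times R_a$. Define
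$$G_a=F_0+\sum_{b=1}^a\widehat\Delta_b,\qquad K_a=I+2F_0^2+2\sum_{b=1}^a\frac m{k_b}\,\widehat\Delta_b^2.$$
Property (a) is clear, and (b) holds because the pool only shrinks. Property (c) follows from the Cauchy--Schwarz inequality and $\sum_bk_b\leqslant m$.

For (d), put $\psi(X)=\sum_j\log(1+\sigma_j(X))$. The inequalities
$$\sigma_{2j-1}(X+X')\leqslant\sigma_j(X)+\sigma_j(X'),\qquad\sigma_{2j-1}(XX')\leqslant\sigma_j(X)\,\sigma_j(X')$$
show that $\psi(X+X')$ and $\psi(XX')$ are both at most $2\psi(X)+2\psi(X')$. The matrix $B_a$ has at most $14k_a$ columns and $\|B_a\|_F^2\leqslant2m$, so $\psi(B_a)=O(k_a\log(m/k_a))$ by concavity. The matrix $(\Delta_a)_{Z_a}$ is the difference of principal submatrices of $(D_a^+)^{-1}$ and $(D_a^-)^{-1}$, of order at most $14k_a$. Consequently,
$$\psi(\widehat\Delta_a)=O\bigl(k_a\log(m/k_a)+h_{k_a}(D_a^-)+h_{k_a}(D_a^+)\bigr).$$
For positive semidefinite $X,X'$ we have $\det(I+X+X')\leqslant\det(I+X)\det(I+X')$. Since $F_0=D_0^{-1}$, it follows that
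$$\log\det K_p\leqslant2b_0(D_0)+2m\log3+\sum_{a=1}^p\bigl(14k_a\log(2m/k_a)+2\psi(\widehat\Delta_a)\bigr).$$
This is $O(m+\Lambda)$ by Lemma \ref{le:pool}.
\end{proof}

The following lemma is the central estimate. Its constant is the same at every level.

\begin{lemma}\label{le:prob}
There is an absolute constant $\kappa$ such that the following holds for all sufficiently large $q$. If $\Elim(i)$ is called on $C$, then, for every set $U$,
\begin{equation}\label{eq:prob}
\Pr(\text{the call eliminates exactly }U)\leqslant|\det C_U|\,(\kappa/\tau_i)^{|U|}.
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $i$. For $i=0$, \eqref{eq:prob} follows from \eqref{eq:complete} if $\kappa\geqslant2$. Let $i\geqslant1$, and fix $d$ and a history. Its \emph{record} is the list of all $V_a,Y_a,Z_a$ and $t_a$. Let $\mathcal P$ be the product of the conditional probabilities of its draws, and let $g$ be the product of $|\det D_J|$ over its random steps.

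We first define weights for reading the draws backwards. Consider segment $a$, write $G=G_a$ and $M=K_a^{-1}$, and for $R\subseteq R_0$ put
$$\delta(R)=\det G_R,\qquad H(R)=\adj G_R,\qquad\phi(R)=\|H(R)\|_F^2.$$
Regard every draw as removing one index from $R$. At the start of a random step we have $H(R)=\delta(R)D$. After its first draw $j$ we have $H(R\setminus\{j\})=\delta(R)H'$, with $H'$ as in \eqref{eq:second}. This follows from (F1) if $D_{jj}\neq0$, and by continuity otherwise. Thus every draw is made from a nonzero multiple of the current $H(R)$. By Lemma \ref{le:pool} and (F2), every set $R$ that occurs satisfies
\begin{equation}\label{eq:phi}
\phi(R)>0,\qquad\phi(R)\geqslant(m/16)\,\delta(R)^2.
\end{equation}

Let $R'$ be the set left by some draw. Put $W=R_0\setminus R'$ and $\omega=\omega(M,W)$. For $s\in R'$, let $z_s$ be column $s$ of $H(R')$, padded with zeros. The vector $x_s=Gz_s-\delta(R')e_s$ is supported on $W$. The formula for the last column of the adjugate of a bordered matrix gives
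$$\|H(R'\cup\{j\})e_j\|^2=\delta(R')^2+\sum_{s\in R'}(x_s)_j^2,\qquad j\in W.$$
By Lemma \ref{le:model}(c), $M\preceq I$ and $GMG\preceq I$. Hence
$$\sum_{j\in W}\omega_j(x_s)_j^2\leqslant x_s^TMx_s\leqslant2\|z_s\|^2+2\delta(R')^2.$$
Sum over $s$, and use $\omega_j<1$, $|R_0|\leqslant2m$ and \eqref{eq:phi}. We obtain
\begin{equation}\label{eq:inflow}
\sum_{j\in W}\omega_j\|H(R'\cup\{j\})e_j\|^2\leqslant2\phi(R')+4m\,\delta(R')^2\leqslant66\,\phi(R').
\end{equation}

Give the last draw of each nonempty segment the \emph{reverse weight} $1/(2m)$. Give any other draw, which removes $j$ and leaves $R'$, the reverse weight
$$\frac{\omega_j\|H(R'\cup\{j\})e_j\|^2}{66\,\phi(R')}.$$
In both cases the weight is determined by the record, the position of the draw, $R'$ and $j$. By \eqref{eq:inflow}, its sum over $j$ is at most $1$. Let $\mathcal Q$ be the product of the reverse weights of the history.

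Next we compare $\mathcal P$ with $\mathcal Q$. Suppose that a segment passes through the sets $R^{(0)},\dots,R^{(t)}$, with $t\geqslant1$. By \eqref{eq:draw}, for $s<t$ the probability of the $s$th draw is at most its reverse weight times
$$\frac{132}{\omega_j}\cdot\frac{\phi(R^{(s)})}{\phi(R^{(s-1)})}.$$
For the last draw the corresponding factor is at most $2m$. The quotients of the values of $\phi$ telescope. By Lemma \ref{le:step} and \eqref{eq:phi},
$$\frac{\phi(R^{(t-1)})}{\phi(R^{(0)})}\leqslant10^6m^4\,\frac{\delta(R^{(t)})^2}{\delta(R^{(0)})^2}.$$
By (F1), $|\delta(R^{(t)})/\delta(R^{(0)})|$ is the contribution of this segment to $g$.

Along the whole history, $W$ increases and $M$ decreases. Hence Lemmas \ref{le:weights} and \ref{le:model}(d) give
$$\sum_{\text{draws}}\log(1/\omega_j)\leqslant2\,(4m+\log\det K_p)=O(m+\Lambda).$$
Since $1\leqslant k_a\leqslant m/1024$, we also have $p\log m\leqslant\Lambda$. Multiplying over all segments, we get $\mathcal P\leqslant\mathcal Q\,g^2\exp(O(m+\Lambda))$, that is,
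\begin{equation}\label{eq:PQ}
\mathcal P/g\leqslant\sqrt{\mathcal P\mathcal Q}\,\exp(O(m+\Lambda)).
\end{equation}

Now fix the final eliminated set $U$ and the record, and sum over the histories that have them. The distribution of each draw is determined by the record and the earlier draws, so $\sum\mathcal P\leqslant1$. The set $R'$ left by a draw is determined by $U$, the record and the later draws, so $\sum\mathcal Q\leqslant1$. By \eqref{eq:PQ} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sumP}
\sum\mathcal P/g\leqslant\exp(O(m+\Lambda)).
\end{equation}

It remains to account for the subcalls. Let $C^{(a)}$ be the input of the $a$th subcall and $i'$ its level. Since $k_a\geqslant\ell_{i'}$, we have $\tau/\tau_{i'}\leqslant(k_a/\ell)^q$. By the induction hypothesis, the subcall returns $V_a$ with conditional probability at most
$$|\det C^{(a)}_{V_a}|\,\bigl(\kappa\,(k_a/\ell)^q/\tau\bigr)^{k_a}.$$
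Put $J^*=U\setminus\bigcup_aV_a$. By (F1) and the definition of the pool matrix,
$$\prod_a|\det C^{(a)}_{V_a}|=\frac{|\det C_U|}g\prod_{j\in J^*}d_j.$$
Thus, given $d$, the probability of the history is at most
$$\frac{\mathcal P}g\,|\det C_U|\prod_{j\in J^*}d_j\ \prod_a\bigl(\kappa\,(k_a/\ell)^q/\tau\bigr)^{k_a}.$$

For a given sequence $(V_a)$ there are at most $\exp(O(m+\Lambda))$ records, because $Y_a$ and $Z_a$ are subsets of $R_0$ of size at most $14k_a$, and $t_a\leqslant m$. Sum over the histories by \eqref{eq:sumP}, then sum over these records, and then average over $d$ by \eqref{eq:moments}. For an absolute constant $c_1>0$, independent of $\kappa$ and $q$, the probability of eliminating $U$ is at most
\begin{equation}\label{eq:final}
|\det C_U|\,\tau^{-|U|}\exp(c_1m)\sum_{(V_a)}\prod_a\Bigl(\kappa\,(m/k_a)^{c_1}(k_a/\ell)^q\Bigr)^{k_a}.
\end{equation}
Here the $V_a$ are nonempty subsets of $U$ with $k_a\leqslant\ell/2$, and we may assume $\ell\leqslant|U|\leqslant2\ell$.

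Choose $\kappa=2\exp(512c_1)$. Then take $q$ so large that
$$\kappa\,(512x)^{c_1}x^{-q}\leqslant\frac1{18x}\qquad\text{for all }x\geqslant2.$$
By Lemma \ref{le:sums}(b) with $N=2\ell$, the sum in \eqref{eq:final} is at most $2$. Finally, $2\exp(c_1m)\leqslant\kappa^\ell\leqslant\kappa^{|U|}$, which gives \eqref{eq:prob}.
\end{proof}

\section{Growth factor bound for the pivoting strategy}\label{sec:growth}

We now apply Lemma \ref{le:prob} to the whole elimination. A step made directly by $\Elim(i)$ is said to have level $i$, and a step made directly by the main loop has level $\infty$.

Before a step of positive level, all entries have modulus less than $\tau_0=n^{q+1}$. If the step is random, then Lemmas \ref{le:step} and \ref{le:pool} bound the norm of the inverse of the unscaled pivot by $10^3m_i^2\max_jd_j$. This is $O(n^2)$, because $m_i\leqslant n<\tau_i$. So the multipliers of any step of positive level are $O(n^2\tau_0)$, and its result $C'$ has norm $O(n^3\tau_0^2)$. For large $q$, every such step therefore satisfies
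\begin{equation}\label{eq:onestep}
|\text{multipliers}|\leqslant n^{2q},\qquad\|C'\|\leqslant n^{2q}\tau_0.
\end{equation}
In view of \eqref{eq:complete}, it suffices to show that only $O(\log n)$ steps of level $0$ occur in succession.

An \emph{$i$-run} is a maximal sequence of consecutive steps of level at most $i$. Its \emph{length} is the number of indices it eliminates. Let $i_0$ be the least integer with $4^{i_0}\geqslant12\log n$.

\begin{lemma}\label{le:runs}
If $q$ is a sufficiently large absolute constant, then with probability at least $1-n^{-2}$, every $i$-run with $i\geqslant i_0$ has length at most $36m_i$.
\end{lemma}
\begin{proof}
An $i$-run is a concatenation of complete calls of levels at most $i$, each made by the main loop or by a procedure of level greater than $i$. We refer to these as its \emph{outer calls}. Let $C$ be the matrix at the start of the run. Call the run \emph{bad} if its length is at most $36m_i$, its outer calls of level less than $i$ eliminate at least $8m_i$ indices in total, and
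\begin{equation}\label{eq:start}
\prod_j\bigl(1+\sigma_j(C)/\tau_i\bigr)\leqslant2^{6qm_i}.
\end{equation}

We first show that bad runs are unlikely. Condition on the past at the start of an $i$-run, and suppose that \eqref{eq:start} holds. An outer call that eliminates $k$ indices has level $i$ if $k\geqslant\ell_i$. Otherwise it has a lower level $i'$, and $\ell_{i'}\leqslant k\leqslant\ell_i/2$. In these two cases,
$$\frac\kappa{\tau_i}\leqslant\frac{\kappa k}{\ell_i\tau_i},\qquad\frac\kappa{\tau_{i'}}\leqslant2^{-(q-1)}\frac{\kappa k}{\ell_i\tau_i},$$
respectively. Let $(V_a)$ be a sequence of sets that would make the run bad if its outer calls eliminated them, and let $U$ be their union. By Lemma \ref{le:prob} and (F1), this sequence occurs with probability at most
$$|\det C_U|\,\tau_i^{-|U|}\,2^{-8(q-1)m_i}\prod_a\bigl(\kappa|V_a|/\ell_i\bigr)^{|V_a|}.$$
Sum over $(V_a)$ by Lemma \ref{le:sums}(b) with $N=36m_i$, noting that $9N/\ell_i<2^{18}$. Then sum over $U$ by Lemma \ref{le:sums}(a). For large $q$, the run is bad with probability at most
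$$2\cdot2^{6qm_i}\,2^{-8(q-1)m_i}\,(2^{18}\kappa)^{36m_i}\leqslant2^{-qm_i}.$$
For $i\geqslant i_0$ this is at most $n^{-4}$. There are at most $n$ runs for each $i$, and a bad run requires $8m_i\leqslant n$. Hence, with probability at least $1-n^{-2}$, there is no bad $i$-run with $i\geqslant i_0$. Assume this from now on.

We prove the length bound by downward induction on $i$. It is trivial when $36m_i\geqslant n$. Let $i>i_0$, suppose that the bound holds at all levels $\geqslant i$, and let $C$ be the matrix at the start of an $i$-run. We verify \eqref{eq:start}. Write $\mathcal N(t)$ for the number of singular values of $C$ that are at least $t$.

Level $s$ is inactive for $A$, and it is inactive immediately before any step of level greater than $s$. For $1\leqslant s\leqslant i$, the matrix $C$ is thus obtained by eliminating at most $2$ indices from a matrix for which level $s$ is inactive. For $s>i$ the same holds with $36m_s+2$ indices, by the induction hypothesis. By (F2),
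$$\mathcal N(\tau_s)\leqslant m_s+2\quad(1\leqslant s\leqslant i),\qquad\mathcal N(\tau_s)\leqslant38m_s\quad(s>i).$$
Also $\|C\|\leqslant n^{2q}\tau_0$ by \eqref{eq:onestep}. Since $\tau_{s-1}/\tau_s=4^q$ and $\ell_i\geqslant12\log n$,
\begin{align*}
\sum_j\log^+\frac{\sigma_j(C)}{\tau_i}=\int_{\tau_i}^\infty\mathcal N(t)\,\frac{dt}t
&\leqslant q\log4\sum_{s=1}^i(m_s+2)+2q\,(m_1+2)\log n\\
&\leqslant2qm_i\log4.
\end{align*}
Furthermore, for large $q$,
$$\sum_j\min\Bigl\{1,\frac{\sigma_j(C)}{\tau_i}\Bigr\}\leqslant\sum_{s\geqslant0}38\,m_{i+s+1}\,4^{-qs}\leqslant304\,m_i\leqslant qm_i\log4.$$
As $\log(1+x)\leqslant\log^+x+\min\{1,x\}$, these two estimates give \eqref{eq:start}.

Suppose that this $i$-run contains an $(i-1)$-run of length greater than $36m_{i-1}=9m_i$. Every call of $\Elim(i)$ begins with a step of level $i$, because $i$ is then the lowest active level. So the $(i-1)$-run meets at most one outer call of level $i$. The outer calls of lower level then eliminate at least $9m_i-2\ell_i\geqslant8m_i$ indices, and the $i$-run is bad. This contradiction completes the induction, since every $(i-1)$-run lies in an $i$-run.
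\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
There is an absolute constant $c$ with the following property. Every real symmetric matrix $A$ of order $n$ has a factorization $PAP^T=LTL^T$, where $P$ is a permutation matrix, $L$ is unit lower triangular, $T$ is symmetric and block diagonal with blocks of order $1$ and $2$, and
$$\|L\|_{\max}\leqslant n^c,\qquad\|T\|_{\max}\leqslant n^c\|A\|_{\max}.$$
The bound for $T$ also holds for every Schur complement formed in the elimination.

For $n\geqslant2$ and $\|A\|_{\max}=1$, the strategy of Section \ref{sec:strategy} produces such a factorization with probability at least $1-n^{-2}$. The expected number of exact arithmetic operations, square roots, comparisons, random choices and singular value decompositions that it uses is polynomial in $n$.
\end{theorem}
\begin{proof}
The cases $n=1$ and $A=0$ are trivial, so let $n\geqslant2$ and $\|A\|_{\max}=1$. Fix $q$ so that Lemma \ref{le:prob}, \eqref{eq:onestep} and Lemma \ref{le:runs} hold. On the event of Lemma \ref{le:runs}, each $0$-run lies in an $i_0$-run, and so has length at most $36m_{i_0}=O(\log n)$. By \eqref{eq:complete} and \eqref{eq:onestep}, every entry of every current matrix has modulus at most
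$$3^{36m_{i_0}}\,n^{2q}\tau_0=n^{3q+O(1)},$$
and every multiplier has modulus at most $n^{2q}$.

There are at most $n$ steps. There are also at most $n$ calls, because each call begins with a step of its own. The active levels are read off from a singular value decomposition. The proof of Lemma \ref{le:delete} needs one such decomposition and polynomially many determinants. The two determinantal samples in Lemma \ref{le:sample} can be generated by the sequential projection algorithm of \cite{hkpv}, and each is accepted with probability at least $1/2$. The objects in Lemmas \ref{le:span}, \ref{le:weights} and \ref{le:model} occur only in the analysis.
\end{proof}

The bounds can be checked on the output. Repeating the strategy until they hold gives an algorithm that always succeeds, with the same order of expected cost.

Aasen's recurrence can be started from any first column of $L$ whose leading entry is $1$. The next result shows that this freedom, together with the choice of $P$, is enough for polynomial growth.

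\begin{corollary}\label{cor:aasen}
Let $A$ be real, symmetric and nonsingular. There are a permutation matrix $P$ and a vector $v$ such that Aasen's recurrence, applied to $PAP^T$ with first column $v$ and without further interchanges, meets no zero pivot and gives factors with $\|\widetilde L\|_{\max}\leqslant2n^c$ and $\|\widetilde T\|_{\max}\leqslant2n^c\|A\|_{\max}$.
\end{corollary}
\begin{proof}
Take the factorization produced in Theorem \ref{th:main}. Its diagonal blocks $T_1,T_2,\dots$ are nonsingular, and those of order $2$ have nonzero off-diagonal entries. Let $X$ be block lower bidiagonal, with identity diagonal blocks and
$$X_{a+1,a}=\varepsilon\,e_{\mathrm{first}}\,e_{\mathrm{last}}^T\,T_a^{-1}.$$
Then $\widetilde T=XTX^T$ is tridiagonal, and all its subdiagonal entries are nonzero when $\varepsilon\neq0$. With $\widetilde L=LX^{-1}$ we have $PAP^T=\widetilde L\widetilde T\widetilde L^T$, and the stated bounds hold for small $\varepsilon$.

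Put $v=\widetilde Le_1$. The first $n$ columns of the identity
$$\bigl[\,v,\ PAP^T\,\bigr]=\widetilde L\,\bigl[\,e_1,\ \widetilde T\widetilde L^T\,\bigr]$$
form an $LU$ factorization with the nonzero pivots $1,\tilde t_{21},\dots,\tilde t_{n,n-1}$. Such a factorization is unique, so $\widetilde L$ and $\widetilde T$ are the factors that the recurrence computes.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Preserving symmetry does not force superpolynomial growth in elimination. Every real symmetric matrix can be permuted so that $L$ and the growth factor in $PAP^T=LTL^T$ are polynomially bounded, and a randomized strategy finds the permutation in expected polynomial time in exact arithmetic. The strategy is not proposed for practical use: it computes singular values at every step, and the exponent $c$ given by the proof is very large. We have not determined the best exponent, whether the permutation can be found deterministically in polynomial time, or whether a polynomial bound is possible under the additional requirement $Le_1=e_1$.

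\end{document}
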